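\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ch}{\widehat{C}}
\newcommand{\ba}{\bar{\alpha}_{\D}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}
\allowdisplaybreaks

\title{Local $L^k$-coverage in high dimensions: polynomial sample sizes\\ and sharp rates for strongly log-concave features}
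\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets that control the $L^k$-norm of the miscoverage rate under a Gaussian kernel of bandwidth $h$, centered at a randomly perturbed feature vector in $\R^d$. For fixed $h$, such a kernel has exponentially small mass, and no fully distribution-free method improves on a trivial one without exponentially many observations. We show that this obstacle comes from the feature distribution. If the features are strongly log-concave with scale $\sigma$, or more generally have bounded local covariances, then any fixed accuracy is attainable with a sample size polynomial in $d$. The guarantee holds in finite samples, and the law of the outcome given the features is arbitrary. For strongly log-concave features we also determine what the guarantee costs. When $d^{r/2}\ll n\ll d^{(r+1)/2}$, the smallest possible excess length under Gaussian noise has order $(1+h^2/\sigma^2)^{-(r+1)}$, whether or not the feature distribution is known. For superpolynomial $n$ with $\log n=d^{o(1)}$, the excess length can vanish if and only if $h^2\gg\sigma^2\log d/\log n$. A fully distribution-free guarantee requires $h^2\gtrsim\sigma^2 d/\log n$.
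\end{abstract}

\section{Introduction}

Given i.i.d.\ observations $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^d\times\mathcal Y$, conformal prediction \cite{VGS} produces a set $\ch(X_{n+1})$ that contains a new outcome with probability at least $1-\alpha$. One would like the same statement to hold conditionally on $X_{n+1}$. For continuous features this forces the set to be uninformative \cite{Vovk,LW}. A common compromise is \emph{local coverage}, in which the conditional miscoverage rate is averaged against a kernel.

Local coverage is usually obtained by giving large weights to observations near the center of the kernel. In high dimensions there are no such observations, unless the bandwidth grows with $d$. Lee and Ren \cite{LR} proposed a different requirement: draw the kernel at random, and bound the $L^k$-norm of the resulting miscoverage rate. Their procedure still needs observations under each sampled kernel. Their target, however, concerns only most kernels, and this raises a question. Can coverage be guaranteed in most neighborhoods when almost all of them contain no data, with nothing assumed about how $Y$ depends on $X$?

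We show that it can, under a condition on the features alone. We then find the optimal relation between sample size, dimension, bandwidth and length for strongly log-concave features.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|U\|_k=(\E|U|^k)^{1/k}$ for a random variable $U$. The $L^2(P_X)$-norm of a function $u$ is $\|u\|_{P_X}$. The polynomials on $\R^d$ of degree at most $r$ form the space $\Pc_r$, and $\Pi_r$ is the orthogonal projection onto it in $L^2(P_X)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\ell(\alpha)=2\Phi^{-1}(1-\alpha/2)$. The relation $a\ll b$ means $a/b\to0$.

\subsection{Problem setup}
Fix $\alpha\in(0,1)$ and an integer $k\ge2$. Let $\D$ collect the data and any randomness used by the procedure, and let $(X,Y)\sim P_X\times P_{Y\mid X}$ be an independent test point. For the kernel $f_z(x)=\exp(-|x-z|^2/2h^2)$, define
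\[
\alpha_\D(x)=\PP\{Y\notin\ch(X)\mid X=x,\D\},\qquad
\ba(f_z)=\frac{\E[f_z(X)\alpha_\D(X)\mid\D]}{\E f_z(X)}.
\]
The target is the $L^k$-coverage guarantee of \cite{LR} with exact normalization,
\begin{equation}\label{eq:target}
\|\ba(f_Z)\|_k\le\alpha,\qquad Z=X+hW,\quad W\sim N(0,I_d),
\end{equation}
where $W$ is independent of everything else. The norm is taken over both $\D$ and $Z$. Our procedures use a real-valued score $s(x,y)$, which may be fitted on separate data and is treated as fixed. We write $S=s(X,Y)$ and $S_i=s(X_i,Y_i)$. In lower bounds, $n$ counts all labeled observations.

\subsection{Overview of results and contributions}
For this summary, let $P_X$ be strongly log-concave with scale $\sigma=1$, and put $\rho=1/(1+h^2)$.

\medskip\noindent\textbf{Local coverage from polynomially many observations.}
For any score with a continuous conditional law, quantile regression on $\Pc_r$ at level $a$ satisfies
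\[
\|\ba(f_Z)-a\|_2\le\tfrac12\rho^{(r+1)/2}+18\sqrt{\tbinom{d+r}{r}\log(en)/n}
\]
for every bandwidth (Theorem~\ref{thm:qr}). An explicit choice of $a$, with random tie-breaking, gives \eqref{eq:target} for every $P_{Y\mid X}$.

\medskip\noindent\textbf{Certifying a good score with the square root of that sample size.}
A pairwise statistic certifies essentially the same accuracy from order $d^{r/2}$ observations, without estimating $P_X$ (Theorem~\ref{thm:cert}). The resulting procedure is valid for every $P_{Y\mid X}$. It is efficient when the score is continuous and independent of $X$.

\medskip\noindent\textbf{The optimal cost of local coverage.}
Let $\mathcal E$ be the smallest excess over the oracle length that a valid procedure can have under Gaussian noise. Theorem~\ref{thm:price} shows that, as $d\to\infty$,
\begin{align*}
\mathcal E&\asymp(1+h^2)^{-(r+1)}&&\text{if $h,r$ are fixed and }d^{r/2}\ll n\ll d^{(r+1)/2},\\
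\mathcal E&\asymp e^{-2\lambda}&&\text{if }\log d\ll\log n=d^{o(1)}\text{ and }h^2\log n/\log d\to\lambda<\infty.
\end{align*}
The constants depend only on $\alpha$ and $k$. The lower bounds apply to all procedures, including those that know $P_X=N(0,I_d)$.

\subsection{Related work}
The impossibility results of \cite{Vovk,LW} perturb only $P_{Y\mid X}$, so they persist when $P_X$ is known. Lee and Barber \cite{LB} make the same point about their lower bound for regression. Barber et al.\ \cite{BCRT} give limits for relaxed conditional coverage. For the target \eqref{eq:target}, in contrast, a shape condition on $P_X$ changes the sample complexity from exponential to polynomial.

Localized conformal methods were developed by Guan \cite{Guan} and by Hore and Barber \cite{HB}, from whom we take the perturbed center $Z$. Recent finite-sample analyses \cite{MPZ,Conrad} assume smoothness of the conditional score law and have error terms of order $(nh^d)^{-1/2}$. Quantile regression gives weighted coverage for weights in the fitted class \cite{Jung,GCC,Duchi}. Our first procedure is of this type. Its new feature is the conclusion for normalized kernels, which have exponentially large norms and lie far outside the fitted class.

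The analytic starting point is the heat-flow monotonicity of Klartag and Putterman \cite{KP}. Bizeul and Klartag \cite{BK} studied regression under a dimension-free polynomial approximation hypothesis, and later announced that it holds for strongly log-concave laws. A heat-flow proof appears in \cite{Jackson}, and a version under a curvature lower bound appears in \cite[Theorem 40]{Score}. Our Lemma~\ref{lem:convex} and inequality \eqref{eq:exact} belong to this line of work. We prove them for completeness and do not claim them as new. The sharp exponent $r/2$ needs the further Lemma~\ref{lem:robust}, which replaces orthogonality to polynomials by a condition that can be tested with far fewer observations than there are polynomials.

Staircases at integer powers of $d$ are familiar from kernel regression \cite{GMMM}. The square-root gap between testing and estimation is classical \cite{IS}.

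\section{Inferential target}

\subsection{Local coverage at a fixed bandwidth}
For a function $u$, let $\bar u(z)=\E[u(X)\mid Z=z]$. By Bayes' rule,
\[
\ba(f_z)=\PP\{Y\notin\ch(X)\mid Z=z,\D\}.
\]
Thus \eqref{eq:target} conditions on a noisy copy of every coordinate of $X$. The guarantee implies marginal coverage, and by Jensen's inequality it implies the same guarantee at every larger bandwidth. Since $\ba^k\le\ba$, it is always achieved by split conformal prediction at level $\alpha^k$. We call this the \emph{trivial method}.

If $X\sim N(0,I_d)$, then $\E f_z(X)\le(1+h^{-2})^{-d/2}$ for every $z$. The threshold in \cite{LR} is finite only if a sum of $\lfloor n/2\rfloor$ products of kernel values exceeds one, after each product is inflated by a factor no larger than the training size plus one. For fixed $h$ and subexponential sample sizes, that procedure therefore returns all of $\mathcal Y$ with probability tending to one.

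\subsection{The condition on the features}
Let $\Lc_\sigma$ be the class of strongly log-concave laws with scale $\sigma$. These have densities $e^{-V}$, where $V:\R^d\to(-\infty,\infty]$ and $V(x)-|x|^2/2\sigma^2$ is convex. Let $\Bc_\sigma$ be the class of laws with \emph{bounded local covariances}:
\[
\Cov(X\mid X+\sqrt tW=z)\preceq\sigma^2I_d\qquad\text{for all }t>0,\ z\in\R^d.
\]
For $P_X\in\Lc_\sigma$, the Brascamp--Lieb inequality \cite{BL} bounds this covariance by $\sigma^2t(\sigma^2+t)^{-1}I_d$. Hence $\Lc_\sigma\subset\Bc_\sigma$.

The class $\Lc_\sigma$ contains every normal law with nonsingular covariance at most $\sigma^2I_d$, truncated to any convex set of positive volume. The class $\Bc_\sigma$ also allows discrete features. It contains every law made of independent blocks, each supported in a ball of radius $\sigma$, since kernel weighting preserves independence. It also contains high-temperature Ising models, whose covariances are bounded under all external fields \cite{CE}.

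The bandwidth enters through the number $\rho\in(0,1)$ given by
\begin{equation}\label{eq:rho}
\rho=\frac{\sigma^2}{\sigma^2+h^2}\ \text{ for }\Lc_\sigma,\qquad
\rho=\exp\Big(-\int_0^{h^2/\sigma^2}\frac{e^{-1/t}}{t}\,dt\Big)\ \text{ for }\Bc_\sigma.
\end{equation}
Neither value depends on $d$.

\subsection{Why two relaxations are needed}
We average over the center and we restrict $P_X$. Neither step is enough by itself.

\begin{proposition}\label{prop:need}
Let $P$ be a distribution on $\R^d\times\R$ with $P_X=N(0,I_d)$.
\begin{enumerate}
\item[(i)] If a procedure satisfies \eqref{eq:target} for all distributions, then under $P$,
\[
\PP\{Y\notin\ch(X)\}\le\alpha^k+k(n+1)\big(1+\tfrac1{2h^2}\big)^{-d/4}.
\]
\item[(ii)] Suppose a procedure satisfies $\E\,\ba(f_z)\le\alpha$ for every $z$ and every distribution with feature law $N(0,I_d)$. Put $v=h^2/(1+h^2)$. If $n\,(2\sqrt v/(1+v))^{d/2}<1-\alpha$, then $\E\Leb(\ch(X))=\infty$ under $P$.
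\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:need}, adapts standard arguments from \cite{Barber,LW}. By part (i), if $n\to\infty$ and $1+h^2\ll d/\log n$, every distribution-free procedure is asymptotically as conservative as the trivial method.

\section{Inference with local $L^k$-coverage control}

\subsection{A procedure for arbitrary scores}
Let $\psi_a(e)=(1-a)e_++a\,e_-$ be the pinball loss. The first procedure solves one linear program and uses no kernel weights.

\begin{algorithm}[h]
\caption{Local coverage by polynomial quantile regression}\label{alg:qr}
\KwIn{Data $(X_i,S_i)_{i\le n}$, degree $r\ge0$, level $a\in(0,1)$.}
Compute $\hat q\in\arg\min_{q\in\Pc_r}\sum_{i=1}^n\psi_a(S_i-q(X_i))$.

\KwOut{$\ch(x)=\{y:s(x,y)\le\hat q(x)\}$.}
\end{algorithm}

\begin{theorem}\label{thm:qr}
Let $P_X$ belong to $\Lc_\sigma$ or $\Bc_\sigma$, with $\rho$ as in \eqref{eq:rho}. Put $p=\binom{d+r}{r}$ and $\varepsilon_n=18\sqrt{p\log(en)/n}$. If the law of $S$ given $X$ has no atoms, then for every $h>0$, Algorithm~\ref{alg:qr} satisfies
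\begin{equation}\label{eq:twosided}
\|\ba(f_Z)-a\|_2\le\varepsilon_n+\tfrac12\rho^{(r+1)/2}.
\end{equation}
It satisfies \eqref{eq:target} whenever
\begin{equation}\label{eq:level}
a^k+k\varepsilon_n+\tbinom k2\big(\varepsilon_n+\tfrac12\rho^{(r+1)/2}\big)^2\le\alpha^k.
\end{equation}
The last conclusion holds for every $P_{Y\mid X}$ if independent, identically distributed, nonnegative continuous noise is first added to the $S_i$.
\end{theorem}

All theorems are proved in Appendix~\ref{app:proofs}. For $P_X\in\Lc_\sigma$, accuracy $\epsilon$ in \eqref{eq:twosided} requires a degree of about $2\log(1/\epsilon)/\log(1+h^2/\sigma^2)$. The sample size and the size of the linear program are then polynomial in $d$.

\begin{remark}[Efficiency]\label{rem:eff}
The guarantee does not come from an erratic threshold. Let $P_X\in\Lc_\sigma$, let $S$ be integrable with no conditional atoms, and put $R(q)=\E\psi_a(S-q(X))$. Polynomials $v\in\Pc_r$ satisfy $\|v(X)\|_2\le C_0^r\|v(X)\|_1$ under any log-concave law, for a universal $C_0$ \cite{Bourgain}. By convexity, for every $q\in\Pc_r$,
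\[
R(\hat q)-R(q)\le\|\Pi_r(\alpha_\D-a)\|_{P_X}\|\hat q-q\|_{P_X}
\le\frac{C_0^r\|\Pi_r(\alpha_\D-a)\|_{P_X}}{\min(a,1-a)}\big(R(\hat q)+R(q)\big).
\]
For fixed $r,a$ and $\varepsilon_n\to0$, Lemma~\ref{lem:qr} below gives $R(\hat q)\le(1+o_P(1))\inf_{q\in\Pc_r}R(q)$, uniformly over these distributions.
\end{remark}

\subsection{A procedure with the optimal sample size}
A well-fitted score may need no correction. It then suffices to verify that a constant threshold has good local coverage. We do this with a test on pairs of observations.

Let $m=\lfloor n/4\rfloor\ge2$. Fix a degree $r\ge0$ and a slack parameter $\gamma\in(0,1)$, and define
\begin{equation}\label{eq:const}
\begin{aligned}
\Theta&=\max\big\{(32(r+1))^{1/\gamma},\,(1+h^2/\sigma^2)^2\big\},&\qquad b&=(8\Theta)^{-(r+1)}d^{-r/2},\\
\eta&=(32(r+1)\Theta)^{r+1}d^{r/2}/m,&\delta&=\rho^{(1-\gamma)(r+1)}.
\end{aligned}
\end{equation}
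The test uses the polynomial kernel
\[
K(v,v')=\Big(1+\frac{\ip v{v'}}{2\sigma^2\sqrt d}\Big)^r.
\]
The \emph{conformal threshold at level $a$} of a block of $m$ observations is the $\lceil(1-a)(m+1)\rceil$-th smallest element among its scores and $+\infty$.

\begin{algorithm}[h]
\caption{Local coverage by pairwise certification}\label{alg:cert}
\KwIn{Four disjoint blocks of $m$ observations, and the constants in \eqref{eq:const}.}
\textbf{Step 1:} Set $a=(\alpha^k-k^2\delta-32\eta)^{1/k}$.

\textbf{Step 2:} Compute the conformal thresholds $\hat t$ of block 1 at level $a$, and $\hat t'$ of block 4 at level $a^k$.

\textbf{Step 3:} Write $(X_i,S_i)_{i\le m}$ for block 2 and $(X_i^\circ)_{i\le m}$ for the features of block 3. Compute
\[
U=\tbinom m2^{-1}\sum_{i<j}\big(\one{S_i>\hat t}-a\big)\big(\one{S_j>\hat t}-a\big)K(X_i-X_i^\circ,X_j-X_j^\circ).
\]

\textbf{Step 4:} Set $t_*=\hat t$ if $U\le b/2$, and $t_*=\max(\hat t,\hat t')$ otherwise.

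\KwOut{$\ch(x)=\{y:s(x,y)\le t_*\}$.}
\end{algorithm}

\begin{theorem}\label{thm:cert}
Let $P_X$ belong to $\Lc_\sigma$ or $\Bc_\sigma$, with $\rho$ as in \eqref{eq:rho}, and suppose $k^2\delta+32\eta<\alpha^k$. Then Algorithm~\ref{alg:cert} satisfies \eqref{eq:target} for every $P_{Y\mid X}$ and every score. If $S$ has a continuous law and is independent of $X$, then $t_*=\hat t$ with probability at least $1-6\eta$.
\end{theorem}

\begin{remark}[Failure of the feature condition]
Since $t_*\ge\hat t$, Algorithm~\ref{alg:cert} has marginal coverage at least $1-\alpha$ for every distribution. Only the local guarantee uses the condition on $P_X$.
\end{remark}

\section{Optimality}

We now take $\sigma=1$, which is a choice of units. Consider the benchmark in which $Y\sim N(0,1)$ is independent of $X$. Equivalently, we have a regression with standard Gaussian noise whose mean has been guessed correctly, although the procedure may not assume this. The shortest expected length compatible with marginal coverage is $\ell(\alpha)$. Let $P_0$ denote the benchmark with $P_X=N(0,I_d)$.

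\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $P_X=N(0,I_d)$, $d\ge3$ and $0\le r<d$. Put $\rho=1/(1+h^2)$ and $N_r=\binom d{r+1}$. Let $\mathcal Q$ be the set of conditional laws $P_{Y\mid X}$ with density at most $2\varphi(y)$.
\begin{enumerate}
\item[(i)] If a procedure satisfies \eqref{eq:target} throughout $\mathcal Q$, then
\[
\E_{P_0}\Leb(\ch(X))-\ell(\alpha)\ge c\rho^{r+1}-C\Big(\frac{r+1}{\sqrt d}+\frac n{\sqrt{N_r}}\Big),
\]
where $c,C>0$ depend only on $\alpha$.
\item[(ii)] Suppose $\ch(x)=\{y:|y|\le\hat q(x)\}$, where $\hat q$ is any data-dependent function such that $\PP\{\hat q(X)>M\}\le(1-\alpha)/4$ throughout $\mathcal Q$. Then
\[
\sup_{\mathcal Q}\|\ba(f_Z)-\alpha\|_2^2\ge c\rho^{r+1}-C\Big(\frac{r+1}{\sqrt d}+\sqrt{\frac n{N_r}}\Big),
\]
where $c,C>0$ depend only on $\alpha$ and $M$.
\end{enumerate}
\end{theorem}

The condition in (ii) excludes rules that alternate rapidly between the empty set and the whole line. For fixed $r$ and $\varepsilon_n\to0$, Algorithm~\ref{alg:qr} with $a=\alpha$ eventually satisfies it for some $M=M(\alpha)$. Indeed, $\E|Y|\le2$ on $\mathcal Q$, so Remark~\ref{rem:eff} gives $\int|\hat q|\,dP_X\le2+4/\min(\alpha,1-\alpha)$ with probability tending to one. Thus, for fixed $h,r$ and $d^r\log d\ll n\ll d^{r+1}$, the error $\rho^{(r+1)/2}$ in \eqref{eq:twosided} is optimal among such rules, up to a factor depending only on $\alpha$.

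\subsection{The cost of local coverage}
Define
\[
\mathcal E(n,d,h)=\inf_{\ch}\ \sup_{P_X\in\Lc_1}\ \E_{P_X\times N(0,1)}\Leb(\ch(X))-\ell(\alpha).
\]
The infimum runs over all procedures that satisfy \eqref{eq:target} for every $P_X\in\Lc_1$ and every $P_{Y\mid X}$.

\begin{theorem}\label{thm:price}
There are constants $0<c<C$, depending only on $\alpha$ and $k$, such that the following hold as $d\to\infty$.
\begin{enumerate}
\item[(i)] If $h>0$ and $r\ge0$ are fixed and $d^{r/2}\ll n\ll d^{(r+1)/2}$, then for all large $d$,
\[
c\,(1+h^2)^{-(r+1)}\le\mathcal E(n,d,h)\le C\,(1+h^2)^{-(r+1)}.
\]
\item[(ii)] Suppose $\log d\ll\log n=d^{o(1)}$. If $h^2\log n/\log d\to\lambda\in[0,\infty]$, then every limit point of $\mathcal E(n,d,h)$ lies in $[ce^{-2\lambda},Ce^{-2\lambda}]$. In particular, in this range of $n$,
\[
\mathcal E(n,d,h)\to0\quad\text{if and only if}\quad h^2\gg\frac{\log d}{\log n}.
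\]
\end{enumerate}
Both statements remain true if $\Lc_1$ is replaced throughout by the single law $N(0,I_d)$.
\end{theorem}

In the range of part (ii), Proposition~\ref{prop:need}(i) shows that a distribution-free procedure needs $h^2\gtrsim d/\log n$ to approach the oracle length under $P_0$. Strong log-concavity replaces $d$ by $\log d$ in this requirement. Complete knowledge that the features are standard Gaussian gives no further gain in order.

\section{Discussion}
Averaging over kernel centers lets observations far from a neighborhood carry information about its coverage. Under bounded local covariances, miscoverage that is visible in a fixed fraction of neighborhoods must correlate with a low-degree polynomial. At degree $r$, about $d^{r/2}$ observations detect such a correlation, and about $d^r$ remove it.

Our guarantees assume the feature condition, and the choice of level uses a known bound $\sigma$. The numerical constants are conservative, and the polynomial degree grows as the bandwidth shrinks. It remains to find the exact constants in Theorem~\ref{thm:price}, and to treat other kernels and other distributions of the center.

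\appendix

\section{Proof of Proposition~\ref{prop:need}}\label{app:need}

(i) Draw $N$ points $(\tilde X_i,\tilde Y_i)$ from $P$, and apply \eqref{eq:target} to their empirical distribution. Let $I_1$ be the index of the test point, and let $I_2,\dots,I_k$ be conditionally independent copies of $I_1$ given $Z$ and the $N$ points. The probability that all $k$ indexed points are missed is $\E\,\ba(f_Z)^k\le\alpha^k$. Hence the first is missed with probability at most $\alpha^k+(k-1)\PP\{I_1\ne I_2\}$.

Let $g_i$ be the density of $N(\tilde X_i,h^2I_d)$, and put $\beta=(1+1/(2h^2))^{-d/2}$. Then
\[
\PP\{I_1\ne I_2\}=\frac1N\sum_{i\ne j}\E\int\frac{g_ig_j}{\sum_lg_l}
\le\frac N2\,\E\int\sqrt{g_1g_2}
=\frac N2\,\E e^{-|\tilde X_1-\tilde X_2|^2/8h^2}=\frac{N\beta}2.
\]
When the $n+1$ data and test indices are distinct, the corresponding points are i.i.d.\ from $P$. Their joint law is therefore within $(n+1)^2/(2N)$ of $P^{n+1}$ in total variation. Take $N=\lceil(n+1)\beta^{-1/2}\rceil$.

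(ii) The law of $X$ given $Z=z$ is $N((1-v)z,vI_d)$. Its Hellinger affinity with $P_X$ is at most $\beta'=(2\sqrt v/(1+v))^{d/2}$. Let $A$ be the set where its density exceeds that of $P_X$. Then $P_X(A)+\PP\{X\notin A\mid Z=z\}\le\beta'$.

Fix $y$, and modify $P$ by setting $Y=y$ on $A$. This changes the law of the data by at most $nP_X(A)$. The guarantee for the modified distribution gives $\PP\{y\notin\ch(X)\mid Z=z\}\le\alpha+n\beta'<1$ under $P$. Integrating the complementary probability over $z$ and $y$ proves the claim. \qed

\section{From polynomial moments to local coverage}\label{app:heat}

Rescale so that $\sigma=1$, and let $P_X\in\Lc_1$ or $\Bc_1$. For $u\in L^2(P_X)$, define
\[
Z_t=X+\sqrt tW,\qquad u_t(z)=\E[u(X)\mid Z_t=z],\qquad F(t)=\E\,u_t(Z_t)^2.
\]
Then $F(t)\le\|u\|_{P_X}^2$ and $F(h^2)=\|\bar u(Z)\|_2^2$. Let $p_t$ be the density of $Z_t$. Direct differentiation gives
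\begin{equation}\label{eq:curv}
H_t:=-\nabla^2\log p_t=\frac{I_d}t-\frac{\Cov(X\mid Z_t=\cdot)}{t^2}\succeq\frac{w'(t)}{w(t)}I_d,
\end{equation}
where $w(t)=1+t$ for $\Lc_1$ and $w(t)=te^{1/t}$ for $\Bc_1$. Put $\tau(t)=\int_0^tds/w(s)$. In both cases, $\rho=e^{-\tau(h^2)}$ and $\tau(t)\le\log(1+t)$.

We also need a tail bound. Let $V=X-X^\circ$, where $X^\circ$ is an independent copy of $X$. Then
\begin{equation}\label{eq:subg}
\E e^{\ip\xi V}\le e^{|\xi|^2}\qquad\text{for all }\xi\in\R^d.
\end{equation}
Indeed, every exponential tilt of the law of $X$ given $Z_t=0$ is the law of $X$ given some $Z_t=z$. Its log-Laplace transform therefore has Hessian at most $I_d$, so \eqref{eq:subg} holds for the difference of two draws from it. Let $t\to\infty$ and use monotone convergence. In particular, $X$ has a finite Laplace transform.

\subsection{Comparing two bandwidths}

\begin{lemma}\label{lem:convex}
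If $\|u\|_{P_X}\le1$, $T\ge h^2$, $\beta\ge0$ and $F(T)\le(1+T)^{-\beta}$, then $F(h^2)\le\rho^\beta$.
\end{lemma}

\begin{proof}
We follow the computation in \cite{KP}, keeping the curvature term. First let $u$ be bounded and nonzero. Gaussian convolution is injective on finite signed measures, so $F>0$.

Fix a compact interval $J\subset(0,\infty)$ of values of $t$. Any derivative of $p_t$ or $p_tu_t$, divided by $p_t$, is the conditional expectation given $Z_t=z$ of a quantity bounded by a polynomial in $|z-X|$. By H\"older's inequality, every integrand below is thus at most
\[
Cp_t(z)\,\E[(1+|z-X|)^j\mid Z_t=z]\le C'p_{t'}(z)
\]
for some $j$ and a fixed $t'>\max J$. This justifies the differentiations under the integral and the integrations by parts.

Put $\mathcal G=\frac12\Delta+\nabla\log p_t\cdot\nabla$. The heat equation gives $\partial_tu_t=\mathcal Gu_t$, and $\frac d{dt}\int v_tp_t=\int(\partial_tv_t-\mathcal Gv_t)p_t$ for $v_t=u_t^2$ or $|\nabla u_t|^2$. With $D=\int|\nabla u_t|^2p_t$, it follows that
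\[
F'=-D,\qquad D'=-\int\big(|\nabla^2u_t|^2+2\nabla u_t^\top H_t\nabla u_t\big)p_t.
\]
For $L=\Delta+\nabla\log p_t\cdot\nabla$, integration by parts gives
\[
D=-\int u_t(Lu_t)p_t,\qquad\int(Lu_t)^2p_t=\int\big(|\nabla^2u_t|^2+\nabla u_t^\top H_t\nabla u_t\big)p_t.
\]
Cauchy--Schwarz and \eqref{eq:curv} now yield $D'\le-D^2/F-(w'/w)D$, that is, $(wD/F)'\le0$. Since $d\log F/d\tau=-wD/F$, the function $\log F$ is convex in $\tau$. Using $F\le\|u\|_{P_X}^2$ near $\tau=0$, we obtain
\[
F(h^2)\le\|u\|_{P_X}^{2(1-\theta)}F(T)^\theta,\qquad\theta=\tau(h^2)/\tau(T).
\]
Both sides are continuous in $u\in L^2(P_X)$, so boundedness can be dropped. The lemma follows from $\tau(T)\le\log(1+T)$.
\end{proof}

\subsection{Large bandwidths}
Define the symmetric tensors
\[
\Gamma_j=\nabla_\xi^j\,\frac{\E[u(X)e^{\ip\xi X}]}{\E e^{\ip\xi X}}\bigg|_{\xi=0}.
\]
The ratio is unchanged if an independent vector with finite Laplace transform is added to $X$ in both exponents. We use this with $Z_2$ and with $V$ in place of $X$.

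\begin{lemma}\label{lem:large}
If $\|u\|_{P_X}\le1$ and $T\ge5$, then
\[
\sqrt{F(T)}\le\Big(\sum_{j=0}^r\frac{|\Gamma_j|^2}{j!}\Big)^{1/2}+\Big(\frac{8(r+1)}{1+T}\Big)^{(r+1)/2}.
\]
\end{lemma}

\begin{proof}
By duality, it suffices to bound $\E[u(X)g(Z_T)]$ for bounded $g$ with $\|g(Z_T)\|_2\le1$. Put $s=T-2\ge(1+T)/2$ and $G(y)=\E g(y+\sqrt sW)$. Then $\E[u(X)g(Z_T)]=\E[u(X)G(Z_2)]$. Parseval's identity for the Hermite expansion of $g(y+\sqrt s\,\cdot)$, averaged over $y=Z_2$, gives
\begin{equation}\label{eq:parseval}
\sum_{j\ge0}\frac{s^j}{j!}\E|\nabla^jG(Z_2)|^2\le1.
\end{equation}

Consider the Appell polynomials $A_j(y)=\nabla_\xi^j(e^{\ip\xi y}/\E e^{\ip\xi{Z_2}})|_{\xi=0}$, and set
\[
B_j=\E\nabla^jG(Z_2),\qquad v(y)=\sum_{j=0}^r\frac{\ip{B_j}{A_j(y)}}{j!}\in\Pc_r.
\]
The $i$-th derivative in $y$ of the generating function has mean $\xi^{\otimes i}$ at $y=Z_2$. Comparing powers of $\xi$ shows that $\E\nabla^iv(Z_2)=B_i$ for $i\le r$. So all derivatives of $G-v$ of orders $0,\dots,r$ have mean zero.

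By \eqref{eq:curv}, $H_2\succeq I_d/4$. The Brascamp--Lieb inequality then gives $\Var f(Z_2)\le4\E|\nabla f(Z_2)|^2$ for smooth $f$. Applying this entrywise $r+1$ times, and then using \eqref{eq:parseval},
\[
\E(G-v)(Z_2)^2\le4^{r+1}\E|\nabla^{r+1}G(Z_2)|^2\le(r+1)!\,(4/s)^{r+1}\le\Big(\frac{8(r+1)}{1+T}\Big)^{r+1}.
\]
Finally, $\E[u(X)A_j(Z_2)]=\Gamma_j$, and $\sum_j|B_j|^2/j!\le1$ by \eqref{eq:parseval}. Hence $\E[u(X)v(Z_2)]\le(\sum_{j\le r}|\Gamma_j|^2/j!)^{1/2}$. Adding the two contributions proves the lemma.
\end{proof}

If $\Pi_ru=0$, then $\Gamma_0,\dots,\Gamma_r$ vanish. After normalizing $u$, Lemma~\ref{lem:large} shows that Lemma~\ref{lem:convex} applies with any $\beta<r+1$ once $T$ is large. Therefore
\begin{equation}\label{eq:exact}
\Pi_ru=0\quad\Longrightarrow\quad\|\bar u(Z)\|_2\le\rho^{(r+1)/2}\|u\|_{P_X}.
\end{equation}

\subsection{A testable condition}
The projection $\Pi_r$ depends on the unknown $P_X$. The next lemma replaces it with the fixed kernel $K$. For independent copies $(X_1,V_1)$ and $(X_2,V_2)$ of $(X,V)$, put
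\[
Q(u)=\E[u(X_1)u(X_2)K(V_1,V_2)],\qquad\kappa=(4(r+1))^{r+1}.
\]

\begin{lemma}\label{lem:robust}
We have $\E K(V_1,V_2)^2\le\kappa^2$. With the constants in \eqref{eq:const}, if $\|u\|_{P_X}\le1$ and $Q(u)\le b$, then
\[
|\E u(X)|\le\delta\qquad\text{and}\qquad\|\bar u(Z)\|_2^2\le\delta.
\]
\end{lemma}

\begin{proof}
Two applications of \eqref{eq:subg} give, for $|\lambda|<1/2$,
\[
\E e^{\lambda\ip{V_1}{V_2}}\le\E e^{\lambda^2|V_2|^2}=\E e^{\sqrt2\lambda\ip W{V_2}}\le\E e^{2\lambda^2|W|^2}=(1-4\lambda^2)^{-d/2}.
\]
Let $\zeta=\ip{V_1}{V_2}/(2\sqrt d)$. Taking $\lambda=\pm1/(4\sqrt d)$ yields $\E e^{|\zeta|/2}\le4/\sqrt3$. Hence $\E|\zeta|^i\le3\cdot2^ii!$ and $\E(1+\zeta)^{2r}\le4^{r+1}(2r)!\le\kappa^2$.

Put $M_j=\E[u(X)V^{\otimes j}]$ and $M_j^0=\E V^{\otimes j}$. Expanding the kernel gives
\begin{equation}\label{eq:Q}
Q(u)=\sum_{j=0}^r\binom rj(2\sqrt d)^{-j}|M_j|^2,\qquad|M_i^0|^2=(2\sqrt d)^i\,\E\zeta^i.
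\end{equation}
Leibniz's rule, applied to the definition of $\Gamma_j$ with $V$ in the exponents, gives
\[
M_j=\sum_{i=0}^j\binom ji\,\mathrm{Sym}(M_i^0\otimes\Gamma_{j-i}).
\]
Symmetrization does not increase the norm. Thus $x_j=|\Gamma_j|/(j!\,(2\sqrt d)^{j/2})$ satisfies
\[
x_j\le\sqrt{Q(u)}+\sqrt3\sum_{i=1}^j2^{i/2}x_{j-i},\qquad0\le j\le r.
\]
Since $\frac15+\sqrt3\sum_{i\ge1}(\sqrt2/5)^i<1$, induction gives $x_j\le5^j\sqrt{Q(u)}$. If $Q(u)\le b$, then
\[
\sum_{j=0}^r\frac{|\Gamma_j|^2}{j!}\le Q(u)\sum_{j=0}^rj!\,(50\sqrt d)^j\le(50(r+1))^{r+1}d^{r/2}b\le\Big(\frac{8(r+1)}\Theta\Big)^{r+1}.
\]
Take $T=\Theta-1\ge\max(5,h^2)$. Lemma~\ref{lem:large} gives
\[
F(T)\le\big(32(r+1)/\Theta\big)^{r+1}\le\Theta^{-(1-\gamma)(r+1)},
\]
and Lemma~\ref{lem:convex} gives $F(h^2)\le\delta$. The term $j=0$ in \eqref{eq:Q} gives $|\E u(X)|\le\sqrt b\le(1+h^2)^{-(r+1)}\le\rho^{r+1}\le\delta$.
\end{proof}

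\section{Proof of Theorems}\label{app:proofs}

We continue to take $\sigma=1$. Both upper bounds use the Taylor inequality
\begin{equation}\label{eq:taylor}
x^k\le a^k+ka^{k-1}(x-a)+\tbinom k2(x-a)^2,\qquad x,a\in[0,1].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:qr}}
Polynomial features may be unbounded and badly conditioned, so we need a bound for quantile regression that uses only their second moments.

\begin{lemma}\label{lem:qr}
If $\Pc_r\subset L^2(P_X)$ and the law of $S$ given $X$ has no atoms, then Algorithm~\ref{alg:qr} satisfies $\E\|\Pi_r(\alpha_\D-a)\|_{P_X}^2\le\varepsilon_n^2$.
\end{lemma}

\begin{proof}
We may assume $p\le n$, since otherwise $\varepsilon_n>1$. Let $\phi$ be a vector of orthonormal polynomials spanning $\Pc_r$ in $L^2(P_X)$, so that $\E|\phi(X)|^2\le p$. Put $e_q(x,s)=\one{s>q(x)}-a$. Write $P$ for integration over a fresh point, and use a subscript $i$ for evaluation at $(X_i,S_i)$. The norm in the lemma equals $|P(\phi e_{\hat q})|$.

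The optimality conditions provide numbers $c_i\in[-a,1-a]$ with $\sum_ic_i\phi_i=0$, where $c_i=e_{\hat q,i}$ unless $S_i=\hat q(X_i)$. Almost surely there are at most $p$ such ties. Indeed, given the features, any $p+1$ scores are independent and atomless, so they avoid any fixed proper subspace.

Set $L=\log(en)$, $B=n/L$ and $w_i=\min(1,B/|\phi_i|^2)$. Let $\Lambda$ be the operator norm of $\sum_iw_i\phi_i\phi_i^\top$. The matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp} states that independent positive semidefinite matrices $A_i$ of size at most $p$ and norm at most $B$ satisfy $\E\|\sum A_i\|\le(e-1)\|\sum\E A_i\|+B\log p$. Thus $\E\Lambda\le3n$.

Split $\phi=\phi^\flat+\phi^\sharp$, where $\phi^\flat=\phi\,\one{|\phi|^2\le B}$. Then $nP(\phi e_{\hat q})=T_1+T_2+T_3-T_4$, with
\begin{align*}
T_1&=nP(\phi^\sharp e_{\hat q}),&T_2&=nP(\phi^\flat e_{\hat q})-\sum_i\phi_i^\flat e_{\hat q,i},\\
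T_3&=\sum_i\phi_i^\flat(e_{\hat q,i}-c_i),&T_4&=\sum_i\phi_i^\sharp c_i.
\end{align*}

Bessel's and Markov's inequalities give $|T_1|^2\le n^2p/B=npL$. The sum $T_3$ has at most $p$ nonzero coefficients, each of size at most one, so $\E|T_3|^2\le p\,\E\Lambda\le3np$. Cauchy--Schwarz with weights $w_i$ gives $|T_4|^2\le\Lambda\sum_i|\phi_i|^2/B$. Removing observation $i$ decreases $\Lambda$ by at most $B$ and leaves a quantity independent of $\phi_i$. Hence $\E|T_4|^2\le(3n+B)np/B\le4npL$.

For $T_2$, symmetrization with independent standard normals $g_i$ gives
\[
\|T_2\|_2\le\sqrt{2\pi}\,\Big\|\sup_{q\in\Pc_r}\Big|\sum_ig_i\phi_i^\flat e_{q,i}\Big|\Big\|_2.
\]
Condition on the data. By Sauer's lemma, $(e_{q,i})_{i\le n}$ takes at most $e^{pL}$ values. For each value, the norm of the sum is a $\sqrt\Lambda$-Lipschitz function of $(g_i)$ with mean at most $(\sum_i|\phi_i|^2)^{1/2}$. By Gaussian concentration, the supremum has mean at most $(\sum_i|\phi_i|^2)^{1/2}+\sqrt{2\Lambda pL}$ and variance at most $\Lambda$. Therefore
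\[
\|T_2\|_2\le\sqrt{2\pi}\,(1+\sqrt6+\sqrt3)\sqrt{npL}\le13\sqrt{npL}.
\]
The lemma follows because $1+13+\sqrt3+2<18$.
\end{proof}

Let $u=\alpha_\D-a$. Since $\alpha_\D$ takes values in $[0,1]$ and $\Pc_r$ contains the constants, $\|u-\Pi_ru\|_{P_X}\le1/2$. Conditionally on $\D$, apply \eqref{eq:exact} to $u-\Pi_ru$ and Jensen's inequality to $\Pi_ru$. Lemma~\ref{lem:qr} then gives \eqref{eq:twosided}. It also gives $|\E\,\ba(f_Z)-a|\le\varepsilon_n$. Now \eqref{eq:taylor} and \eqref{eq:level} imply \eqref{eq:target}.

For a general score, apply this argument to $S+\xi$, where $\xi\ge0$ is the added noise. The event $\{S>\hat q(X)\}$ is contained in $\{S+\xi>\hat q(X)\}$, so the upper bound carries over. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}
Condition on block 1, and put $u(x)=\PP\{S>\hat t\mid X=x,\hat t\}-a$ and $Q=Q(u)$. Then $U$ is a U-statistic with mean $Q$.

Write $K(v,v')=\ip{\Psi(v)}{\Psi(v')}$ and $\theta=\E[u(X)\Psi(V)]$, so that $Q=|\theta|^2$. The first Hoeffding projection of $U$ has second moment at most
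\[
\E\ip\theta{\Psi(V)}^2\le Q\,|\E\Psi(V)\Psi(V)^\top|=Q\,\|K(V_1,V_2)\|_2\le\kappa Q.
\]
Each summand of $U$ has second moment at most $\kappa^2$. The variance formula for U-statistics gives
\begin{equation}\label{eq:var}
\Var(U\mid\hat t)\le4\kappa Q/m+4\kappa^2/m^2.
\end{equation}
Note that $\eta=\kappa/(mb)<1$. By Chebyshev's inequality,
\[
\PP\{Q>b,\ U\le b/2\}\le16\eta+16\eta^2\le32\eta.
\]

Now condition on blocks 1--3. If $U\le b/2$ and $Q\le b$, then Lemma~\ref{lem:robust} and \eqref{eq:taylor} bound the conditional mean of $\ba(f_Z)^k$ by $a^k+k^2\delta$. If $U>b/2$, that conditional mean is at most $\PP\{S>\hat t'\}\le a^k$, because block 4 is independent of the others. Hence
\[
\E\,\ba(f_Z)^k\le a^k+k^2\delta+32\eta=\alpha^k.
\]

Suppose next that $S$ is continuous and independent of $X$. Then $u$ is a constant, and $u+a$ has the $\mathrm{Beta}(j,m+1-j)$ law with $j=\lfloor a(m+1)\rfloor$, interpreted as zero if $j=0$. Thus $\E u^2\le1/(4m)+1/(m+1)^2\le1/(2m)$, and $\E Q\le\kappa/(2m)$. By \eqref{eq:var}, $\E|U|\le(\frac12+\sqrt6)\kappa/m\le3\kappa/m$. Markov's inequality gives $\PP\{U>b/2\}\le6\eta$. \qed

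\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A random conditional law.}
Let $N$ be the dimension of the space of spherical harmonics of degree $r+1$. Multilinear monomials are harmonic, so $N\ge N_r$. Let $\chi(x)\in\R^N$ list an orthonormal basis of this space, evaluated at $x/|x|$ and divided by $\sqrt N$. Then $\E\chi(X)\chi(X)^\top=I_N/N$.

If $t$ is the cosine of the angle between $x$ and $x'$, the addition theorem and Laplace's formula \cite[Chapter 2]{AH} state that
\[
\ip{\chi(x)}{\chi(x')}=\E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^{r+1},
\]
where $\zeta$ is one coordinate of a uniform unit vector in $\R^{d-1}$. In particular, $|\chi(x)|=1$ and
\begin{equation}\label{eq:gegen}
|\ip{\chi(x)}{\chi(x')}-t^{r+1}|\le(r+1)/\sqrt{d-1}.
\end{equation}

Draw $G\sim N(0,I_N)$. Put $y_*=\ell(\alpha)/2$, and define
\[
\omega(x)=2\Phi(\ip G{\chi(x)})-1,\qquad g(y)=\one{|y|>y_*}-\alpha.
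\]
Let $Y$ given $X=x$ have density $(1+\omega(x)g(y))\varphi(y)$. This law belongs to $\mathcal Q$. For an independent $\xi\sim N(0,1)$, we have $\omega(x)=\E[\operatorname{sign}(\ip G{\chi(x)}+\xi)\mid G]$. The arcsine formula for Gaussian signs gives
\begin{equation}\label{eq:arcsin}
\E\omega(x)=0,\qquad\E[\omega(x)\omega(x')]=\tfrac2\pi\arcsin\big(\ip{\chi(x)}{\chi(x')}/2\big).
\end{equation}
For any procedure, $\alpha_\D=a_\D+\omega g_\D$, where
\[
a_\D(x)=\int_{\ch(x)^c}\varphi(y)\,dy,\qquad g_\D(x)=\int_{\ch(x)^c}g(y)\varphi(y)\,dy.
\]

\paragraph{A bound for every procedure.}
With expectations taken over $G$ as well, we claim that for every $t\in[0,1]$,
\begin{equation}\label{eq:key}
\E(\ba(f_Z)-t)^2\ge(\E a_\D(X)-t)^2+\frac{\rho^{r+1}}\pi(\E g_\D(X))^2-C\Big(\frac{r+1}{\sqrt d}+\sqrt{\frac nN}\Big),
\end{equation}
where $C$ is universal.

Let $\Pi$ be the projection onto the span of $\chi(X_1),\dots,\chi(X_n)$. Let $G'$ be an independent copy of $G$, and define $\tilde\omega$ as above from $\tilde G=(I_N-\Pi)G+\Pi G'$. Given the features, the outcomes depend on $G$ only through $\Pi G$. Hence $\tilde G$ is standard normal and independent of $\D$. Moreover,
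\[
\E(\omega(X)-\tilde\omega(X))^2\le\E\ip{\Pi(G-G')}{\chi(X)}^2\le2n/N.
\]
Replacing $\omega$ by $\tilde\omega$ in $\alpha_\D$ keeps its values in $[0,1]$. It therefore changes the left side of \eqref{eq:key} by at most $2\sqrt{2n/N}$.

After this replacement the cross term vanishes, and the left side becomes
\[
\E(\overline{a_\D}(Z)-t)^2+\E[\tilde\omega(X)\tilde\omega(X')g_\D(X)g_\D(X')],
\]
where $X'$ is a conditionally independent copy of $X$ given $Z$. The first term is at least $(\E a_\D(X)-t)^2$.

The coordinate pairs of $(X,X')$ are i.i.d.\ standard bivariate normal with correlation $\rho$. Consequently,
\[
\E\Big|\frac{\ip X{X'}}{|X||X'|}-\rho\Big|\le\E\Big|\frac{\ip X{X'}}d-\rho\Big|+\E\Big|\frac{|X||X'|}d-1\Big|\le\frac C{\sqrt d}.
\]
By \eqref{eq:gegen} and \eqref{eq:arcsin}, the second term is within $C(r+1)/\sqrt d$ of
\[
\tfrac2\pi\arcsin(\rho^{r+1}/2)\,\E\,\overline{g_\D}(Z)^2\ge\rho^{r+1}(\E g_\D(X))^2/\pi.
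\]
This proves \eqref{eq:key}.

\paragraph{Part (i).}
Given the features, the data can be generated by drawing $(\ip G{\chi(X_i)}+\xi_i)_{i\le n}$, and then drawing $Y_i$ from $(1\pm g)\varphi$ according to the sign of entry $i$. This vector has law $N(0,\Sigma+I_n)$, where $\Sigma_{ij}=\ip{\chi(X_i)}{\chi(X_j)}$. Using $N(0,2I_n)$ instead produces a sample from $P_0$.

The eigenvalues $\lambda_i$ of $(\Sigma-I_n)/2$ are at least $-1/2$. The Kullback--Leibler divergence between these two normal laws is thus
\[
\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\tfrac12\sum_i\lambda_i^2=\tfrac18|\Sigma-I_n|^2,
\]
whose mean is at most $n^2/(8N)$. By Pinsker's inequality, the law of the data is within $n/(4\sqrt N)$ of $P_0^n$.

Let $\nu(y)=\PP_{P_0}\{y\notin\ch(X)\}$, $a_0=\int\nu\varphi$ and $g_0=\int\nu g\varphi$. Put $\Delta=(r+1)/\sqrt d+n/\sqrt N$. Since $k\ge2$, the guarantee implies $\E\,\ba(f_Z)^2\le\alpha^2$. So \eqref{eq:key} with $t=0$ gives $a_0^2+\rho^{r+1}g_0^2/\pi\le\alpha^2+C\Delta$. Using $a_0^2\ge\alpha^2+2\alpha(a_0-\alpha)$,
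\begin{equation}\label{eq:deficit}
\alpha-a_0\ge\frac{\rho^{r+1}g_0^2}{2\pi\alpha}-\frac{C\Delta}{2\alpha}.
\end{equation}

With $\nu_*(y)=\one{|y|>y_*}$, the excess length is
\[
\int(\nu_*-\nu)\,dy=\frac{\alpha-a_0}{\varphi(y_*)}+J,\qquad
J=\int|\nu_*-\nu|\,\Big|1-\frac{\varphi(y)}{\varphi(y_*)}\Big|\,dy\ge0.
\]
If $g_0\ge\alpha(1-\alpha)/2$, the result follows from \eqref{eq:deficit}.

Otherwise, since $\int\nu_*g\varphi=\alpha(1-\alpha)$ and $|g|\le1$, we have $\int|\nu_*-\nu|\varphi\ge\alpha(1-\alpha)/2$. At least half of this amount comes from outside a fixed neighborhood of $\pm y_*$ of normal measure $\alpha(1-\alpha)/4$. Outside that neighborhood, $|1-\varphi(y)/\varphi(y_*)|$ is bounded below. Hence $J\ge c(\alpha)\ge c(\alpha)\rho^{r+1}$, and \eqref{eq:deficit} again gives the result.

\paragraph{Part (ii).}
Use \eqref{eq:key} with $t=\alpha$, and put $\epsilon=(1-\alpha)/4$. If $\E a_\D(X)\ge\alpha+\epsilon$, its first term suffices.

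Otherwise, choose $q_0>0$ with $2\Phi(-q_0)=(\alpha+\epsilon)/(\alpha+2\epsilon)$. Markov's inequality gives $\PP\{\hat q(X)\le q_0\}\le\alpha+2\epsilon$, and so $\PP\{q_0<\hat q(X)\le M\}\ge\epsilon$. For threshold sets, $g_\D=\min(a_\D,\alpha)-\alpha a_\D$. This is nonnegative, and it is bounded below by a positive constant when $q_0<\hat q\le M$. Thus $\E g_\D(X)\ge c(\alpha,M)>0$, and the second term of \eqref{eq:key} suffices. The supremum over $\mathcal Q$ is at least the average over $G$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}
We first show that, whenever the parameters in \eqref{eq:const} satisfy $\eta\to0$,
\begin{equation}\label{eq:upper}
\mathcal E(n,d,h)\le C(\alpha,k)\,\delta+o(1).
\end{equation}
Use the score $|y|$. Under the benchmark, the expected length of the split conformal interval at level $a$ tends to $\ell(a)$, uniformly for $a$ in compact subsets of $(0,1)$. If $k^2\delta>\alpha^k/4$, the trivial method proves \eqref{eq:upper}. Otherwise use Algorithm~\ref{alg:cert}, for which eventually $a^k\ge\alpha^k/2$. By Theorem~\ref{thm:cert} and the independence of block 4, it is valid and its expected length is at most
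\[
2\E\hat t+12\eta\,\E\hat t'=\ell(a)+o(1)\le\ell(\alpha)+C(\alpha,k)\,\delta+o(1),
\]
uniformly over $P_X\in\Lc_1$.

\paragraph{Part (i).}
Choose $\gamma$ so small that $\delta\le2\rho^{r+1}$. Since $n\gg d^{r/2}$, we have $\eta\to0$, and \eqref{eq:upper} gives the upper bound. Since $n^2\ll N_r$, Theorem~\ref{thm:lower}(i) gives the lower bound.

\paragraph{Part (ii).}
Put $r_*=2\log n/\log d$. Then $r_*\to\infty$, $r_*=d^{o(1)}$ and $n=d^{r_*/2}$. Suppose first that $\lambda<\infty$. Then $h\to0$ and $\rho^{r_*}\to e^{-2\lambda}$. Fix $\gamma\in(0,1)$.

For the upper bound, take $r=\lfloor(1-\gamma)r_*\rfloor$. We have $\Theta=d^{o(1)}$, so $\eta=d^{-\gamma r_*/2+o(r_*)}\to0$. By \eqref{eq:upper}, $\limsup\mathcal E\le Ce^{-2\lambda(1-\gamma)^2}$.

For the lower bound, take $r=\lceil(1+\gamma)r_*\rceil$. Then $r/\sqrt d\to0$ and
\[
N_r\ge\big(d/(r+1)\big)^{r+1}=d^{(1+\gamma-o(1))r_*}\gg n^2.
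\]
Theorem~\ref{thm:lower}(i) gives $\liminf\mathcal E\ge ce^{-2\lambda(1+\gamma)}$. Let $\gamma\to0$ in both bounds.

The guarantee implies marginal coverage, so $\mathcal E\ge0$. It weakens as $h$ grows, so $\mathcal E$ is nonincreasing in $h$. The case $\lambda=\infty$ therefore follows from the finite case, and the stated equivalence follows by passing to subsequences. The upper bounds hold over all of $\Lc_1$, while the lower bounds use only $P_X=N(0,I_d)$. This proves the last assertion of the theorem. \qed

\end{document}
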